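# A short proof of the convergence bound for EF-Feddr

Claude

*Autonomous unpublished manuscript*

**Introduction:** EF-Feddr is a federated Douglas–Rachford method with client sampling, inexact local solves, and compressed messages. Xue and Wang (2026) bounded its average squared gradient mapping on non-convex composite problems through a long Lyapunov computation.

**Methods:** We majorize the objective at the exact proximal points and track the minimum of this majorant. The client step then reduces to one three-point identity, and the server step to one strong convexity inequality.

**Results:** Two short lemmas give the bound whenever the relaxation parameter $\lambda$, step size $\gamma$, and smoothness constant $L$ satisfy $\lambda+2\gamma L<2$. This range strictly contains the published one. Our constants have no auxiliary parameters and imply the published constants.

**Discussion:** The printed statement needs two corrections. The server must average the latest messages of all clients, as the published proof assumes, and one auxiliary constant cannot be arbitrarily small. Counterexamples show that the statement is false if either correction is omitted.

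**KEYWORDS**

Bregman distance, composite optimization, Douglas–Rachford splitting, error feedback, federated learning

## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with $n$ clients. With a shared regularizer, the task is

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where the losses $f_i$ are smooth and possibly non-convex, and $g$ is proper, closed, and convex. A practical method must work when only some clients take part in a round, local subproblems are solved approximately, and messages are compressed.

The EF-Feddr algorithm of Xue and Wang (2026) allows all three. Their Theorem 1 bounds the average squared gradient mapping over $K$ rounds by an $O(1/K)$ term, a term for the local errors, and a term for compression. The only proof we know is theirs, which adapts the analysis of Tran-Dinh et al. (2021). It evaluates a Lyapunov function at the computed iterates. These satisfy their optimality conditions only approximately, so errors enter every expansion. The argument occupies their Equations 9–31 and introduces five free parameters through Young's inequality.

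We use a Lyapunov function built from the exact solutions of the subproblems, although the algorithm never computes them. This leads to three contributions:

- We give a short, self-contained proof of the convergence bound (Lemmas 1 and 2, Theorem 1). It covers every $\lambda\in(0,2)$, whereas the published conditions force $\lambda<0.79$.
- We recover the theorem of Xue and Wang with its own constants (Corollary 1), for the server update used in their proof and for every value $\varepsilon_1\ge1$ of their auxiliary constant. Their argument needs at least $\varepsilon_1>2$.
- We show that the printed statement fails for small $\varepsilon_1$, and also fails if the server discards the messages of inactive clients (Section 5).

## 2 Related work

### 2.1 Operator splitting methods

Patrinos et al. (2014) introduced the Douglas–Rachford (DR) envelope, and Li and Pong (2016) used a related merit function for non-convex problems. Themelis and Patrinos (2020) proved that exact, deterministic DR splitting decreases the envelope when $\lambda+2\gamma L<2$, and that this range is tight. Our Lyapunov function is this envelope, up to scaling, and the error-free case of Lemma 1 is a blockwise form of their descent computation.

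FedDR (Tran-Dinh et al., 2021) added client sampling and inexact proximal steps. The exact proximal points occur there and in Xue and Wang (2026) as auxiliary variables. We follow both papers in bounding the gradient mapping by non-expansiveness. Dai et al. (2026) analyze a related method with a relative error criterion and no compression.

### 2.2 Majorization and Bregman envelopes

The MISO method of Mairal (2015) keeps one majorant per summand and refreshes a random subset of them. Latafat et al. (2022) simplified the analysis of Finito/MISO by absorbing each smooth loss into a Bregman kernel. We borrow that device, together with the three-point identity of Chen and Teboulle (1993). What we add is a short treatment of the local and compression errors of a DR step in this setting.

### 2.3 Error feedback

Error feedback (Seide et al., 2014; Karimireddy et al., 2019) stores what a compressor discards and adds it to the next message. Khirirat et al. (2022) combined it with federated splitting under absolute compressors. Our proof uses only one property of the mechanism: each message is perturbed by a difference of two compression errors.

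## 3 Compressed Douglas–Rachford splitting for non-convex FL

### 3.1 Problem formulation

For $\gamma>0$, write $\operatorname{prox}_{\gamma\varphi}(y)=\arg\min_x\{\gamma\varphi(x)+\frac12\|x-y\|^2\}$. Stationarity in Equation 1 is measured by the gradient mapping

$$\mathcal G_\gamma(x)=\frac1\gamma\Big(x-\operatorname{prox}_{\gamma g}\big(x-\gamma\nabla f(x)\big)\Big).$$

We use two textbook facts from convex analysis. First, $\operatorname{prox}_{\gamma g}$ is non-expansive, and $x=\operatorname{prox}_{\gamma g}(y)$ if and only if $y-x\in\gamma\partial g(x)$. Second, a $1$-strongly convex function $\Phi$ satisfies

$$\Phi(x')\ge\Phi(x)+\langle\eta,x'-x\rangle+\tfrac12\|x'-x\|^2\qquad\text{for all }x'\text{ and all }\eta\in\partial\Phi(x).\tag{2}$$

### 3.2 Compression

**Definition 1.** (Absolute compressor). A possibly random map $C:\mathbb R^d\to\mathbb R^d$ is an absolute compressor with error level $\nu\ge0$ if $\mathbb E\|C(x)-x\|^2\le\nu^2$ for every $x$.

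Each call to $C$ uses fresh randomness.

### 3.3 EF-Feddr algorithm

> **Algorithm 1.** EF-Feddr.
>
> Choose $x^0\in\operatorname{dom}g$ and $\gamma,\lambda>0$. Set $y_i^0=z_i^0=x_i^0=x^0$ and $e_i^0=0$ for all $i$. For $k=0,1,\dots$:
>
> 1. Sample a set $S_k\subseteq\{1,\dots,n\}$. Clients outside $S_k$ keep all their variables.
> 2. Each client $i\in S_k$ computes
> $$\begin{aligned}y_i^{k+1}&=y_i^k+\lambda(x^k-z_i^k),& z_i^{k+1}&\approx\operatorname{prox}_{\gamma f_i}(y_i^{k+1}),\\ x_i^{k+1}&=C(2z_i^{k+1}-y_i^{k+1}+e_i^k),& e_i^{k+1}&=2z_i^{k+1}-y_i^{k+1}+e_i^k-x_i^{k+1},\end{aligned}$$
> and sends $x_i^{k+1}$.
> 3. The server sets $x^{k+1}=\operatorname{prox}_{\gamma g}\big(\frac1n\sum_{i=1}^nx_i^{k+1}\big)$.

Step 3 averages the latest message of every client. This is the update analyzed by Xue and Wang (2026, Equations 13, 14, and 16). Their pseudocode sums over $S_k$ only. The two updates agree under full participation, and Example 2 shows that the bound can otherwise fail for the pseudocode version. They leave $x_i^0$ and $e_i^0$ unspecified, and we take the error-free values.

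## 4 Theoretical results

Each $S_k$ is independent of everything computed before round $k$, and $\mathbb P(i\in S_k)\ge p>0$ for all $i$.

**Assumption 1.** ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 2.** (Boundedness from below). $F^*=\inf F>-\infty$.

Put $t=\gamma L$, suppose that $\lambda+2t<2$, and define

$$\mu=\frac{\lambda(2-\lambda-2t)}{1+t},\qquad B=\frac{8(1+t^2)}{p\mu}.\tag{3}$$

Then $0<\mu\le\lambda(2-\lambda)$, and $\mu\le(1-t)^2\le1$ by the AM–GM inequality. Since $t<1$, the local proximal problems are strongly convex. Denote their exact solutions and the local errors by

$$w_i^k=\operatorname{prox}_{\gamma f_i}(y_i^k),\qquad m_i^k=z_i^k-w_i^k,\qquad\sigma_k^2=\frac1n\sum_{i=1}^n\mathbb E\|m_i^k\|^2.$$

With $h_i=\frac12\|\cdot\|^2-\gamma f_i$, optimality of $w_i^k$ gives

$$y_i^k=w_i^k+\gamma\nabla f_i(w_i^k),\qquad\nabla h_i(w_i^k)=2w_i^k-y_i^k.\tag{4}$$

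By Assumption 1, $h_i$ is convex and $\nabla h_i$ is $(1+t)$-Lipschitz. Hence its Bregman distance satisfies

$$0\le D_i(x,w):=h_i(x)-h_i(w)-\langle\nabla h_i(w),x-w\rangle\le\tfrac{1+t}2\|x-w\|^2.\tag{5}$$

The majorant, its minimum, and the server's suboptimality are

$$\Phi_k(x)=\gamma F(x)+\frac1n\sum_{i=1}^nD_i(x,w_i^k),\qquad V_k=\min\Phi_k\ge\gamma F^*,\qquad a_k=\Phi_k(x^k)-V_k.$$

The terms $f_i(x)$ cancel in $\Phi_k$, leaving

$$\Phi_k(x)=\gamma g(x)+\tfrac12\|x-r^k\|^2+\text{const},\qquad r^k=\frac1n\sum_{i=1}^n\nabla h_i(w_i^k).\tag{6}$$

Thus $\Phi_k$ is $1$-strongly convex, with minimizer $\hat x^k=\operatorname{prox}_{\gamma g}(r^k)$.

The first lemma shows that an active client lowers the majorant at $x^k$, up to its local error.

**Lemma 1.** For every $k\ge0$ and $i\in S_k$,

$$D_i(x^k,w_i^{k+1})-D_i(x^k,w_i^k)+\frac\mu4\|x^k-w_i^k\|^2\le\frac4\mu\|m_i^k\|^2.\tag{7}$$

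*Proof.* Drop the indices and write $w^+=w_i^{k+1}$. Let $u=w^+-w$ and $v=\gamma(\nabla f_i(w^+)-\nabla f_i(w))$, so that $\|v\|\le t\|u\|$. Equation 4 and the update of $y_i$ give

$$u+v=\lambda(x-w-m),\qquad u-v=\nabla h(w^+)-\nabla h(w).$$

Set $s=(1+t)\|u\|/\lambda$. Then $\|u\pm v\|\le\lambda s$, and so $\|x-w\|\le s+\|m\|$. Expanding the definition of $D$ gives the first equality below (the three-point identity), and Equation 5 gives the inequality:

$$\begin{aligned}D(x,w^+)-D(x,w)&=D(w,w^+)-\langle u-v,x-w\rangle\\&=D(w,w^+)-\frac{\|u\|^2-\|v\|^2}\lambda-\langle u-v,m\rangle\\&\le\Big(\frac{1+t}2-\frac{1-t^2}\lambda\Big)\|u\|^2+\lambda s\|m\|=-\frac\mu2s^2+\lambda s\|m\|.\end{aligned}$$

The left side of Equation 7 is therefore at most

$$\max_{s\in\mathbb R}\Big\{-\frac\mu2s^2+\lambda s\|m\|+\frac\mu4(s+\|m\|)^2\Big\}=\frac{\lambda^2+\mu(\lambda+\mu/2)}\mu\|m\|^2.$$

From $\mu\le\lambda(2-\lambda)$ we get $\lambda+\mu/2\le2$, so the numerator is at most $\lambda^2+2\mu\le\lambda(4-\lambda)\le4$. ∎

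The second lemma shows that the server nearly minimizes the majorant.

**Lemma 2.** For every $k\ge1$, $\ \mathbb E\,a_k\le2(\sigma_k+\nu)^2$.

*Proof.* Let $c_i^k=x_i^k-(2z_i^k-y_i^k)$. It starts at $0$, becomes $e_i^k-e_i^{k+1}$ in round $k$ if $i\in S_k$, and is otherwise unchanged. Since $S_k$ is independent of the past, Definition 1 and induction give $\mathbb E\|e_i^k\|^2\le\nu^2$ and $\mathbb E\|c_i^k\|^2\le4\nu^2$. By Equation 4 and Minkowski's inequality,

$$\eta:=\frac1n\sum_{i=1}^nx_i^k-r^k=\frac1n\sum_{i=1}^n(2m_i^k+c_i^k)\qquad\text{satisfies}\qquad\mathbb E\|\eta\|^2\le4(\sigma_k+\nu)^2.$$

The server computes $x^k=\operatorname{prox}_{\gamma g}(r^k+\eta)$, so $\eta\in\partial\Phi_k(x^k)$ by Equation 6. Minimizing both sides of Equation 2 over $x'$ gives $a_k\le\frac12\|\eta\|^2$. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\lambda+2\gamma L<2$. For every $K\ge1$, Algorithm 1 satisfies

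$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_\gamma(x^k)\|^2\le\frac B{\gamma^2}\left[\frac{\gamma\,(F(x^0)-F^*)}K+\frac{16}{\mu K}\sum_{k=0}^{K-1}\sigma_k^2+4\nu^2\right].\tag{8}$$

*Proof.* We may assume that the right side is finite. Let $\rho_k^2=\frac1n\sum_i\|x^k-w_i^k\|^2$. Equation 2 at $\hat x^k$ gives $\|x^k-\hat x^k\|^2\le2a_k$. Since $x-\gamma\nabla f(x)=\frac1n\sum_i\nabla h_i(x)$, non-expansiveness yields

$$\gamma\|\mathcal G_\gamma(x^k)\|\le\|x^k-\hat x^k\|+\Big\|r^k-\frac1n\sum_{i=1}^n\nabla h_i(x^k)\Big\|\le\sqrt{2a_k}+(1+t)\rho_k.$$

We have $4+4(1+t)^2/(p\mu)\le B$ because $p\mu\le(1-t)^2$. The Cauchy–Schwarz inequality therefore gives

$$\frac{\gamma^2}B\|\mathcal G_\gamma(x^k)\|^2\le\frac{a_k}2+\frac{p\mu}4\rho_k^2.\tag{9}$$

Next, $V_{k+1}\le\Phi_{k+1}(x^k)$ and $\Phi_k(x^k)=V_k+a_k$. Only the terms with $i\in S_k$ differ between $\Phi_k$ and $\Phi_{k+1}$. Summing Equation 7 over $S_k$, dividing by $n$, and taking expectations, we obtain

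$$\mathbb E\Big[V_{k+1}+\frac{p\mu}4\rho_k^2\Big]\le\mathbb E[V_k+a_k]+\frac4\mu\sigma_k^2.\tag{10}$$

For $k\ge1$, Lemma 2 gives $\frac32\mathbb E\,a_k\le3(\sigma_k+\nu)^2\le12\sigma_k^2+4\nu^2$. As $\mu\le1$, Equations 9 and 10 combine to

$$\frac{\gamma^2}B\mathbb E\|\mathcal G_\gamma(x^k)\|^2+\mathbb EV_{k+1}\le\mathbb EV_k+\frac{16}\mu\sigma_k^2+4\nu^2.\tag{11}$$

For $k=0$, the initialization $z_i^0=x^0$ gives $\rho_0=\sigma_0$ and $y_i^1=y_i^0$, hence $V_1=V_0$. By Equations 9 and 5,

$$\frac{\gamma^2}B\|\mathcal G_\gamma(x^0)\|^2+V_1\le\Phi_0(x^0)+\sigma_0^2\le\gamma F(x^0)+2\sigma_0^2.$$

Add Equation 11 for $k=1,\dots,K-1$ and use $V_K\ge\gamma F^*$. ∎

The published form of the bound follows by comparing coefficients. For $\beta_1,\beta_2,\beta_4,\varepsilon_1>0$, let $A=2-\lambda(1+t)-2t^2-4\lambda\beta_4(1+t^2)$. The constants of Xue and Wang are

$$\pi=\frac{p\lambda A}{2\gamma(1+\beta_1)(1+t^2)},\qquad\delta_1=\frac{2(1+t)^2}{\gamma\beta_4\lambda^2}+\frac A{\lambda\gamma\beta_1},\qquad\delta_2=\delta_1+\frac{1+t^2}\gamma,$$

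$$M_1=\frac{4(1+\beta_2)(1+t)^2}{\pi\gamma^2},\quad M_2=\Big(2\delta_1+\frac\pi{\beta_2}\Big)M_1,\quad M_3=\delta_2M_1,\quad M_4=\frac{4\varepsilon_1K}\gamma M_1+\frac{4K}{n\gamma^2}.$$

**Corollary 1.** (Xue and Wang, 2026, Theorem 1, corrected). Suppose that Assumptions 1 and 2 hold, that $\|m_i^k\|\le\varepsilon_i^k$ for all $i$ and $k$ (their Equation 10), and that $\lambda>0$ and

$$0<\gamma<\frac{\sqrt{(1-\lambda/4)^2-\lambda^2\beta_4(4\beta_4+1)}-\lambda/4}{L(2\lambda\beta_4+1)}.\tag{12}$$

If $\varepsilon_1\ge1$, or if $\nu=0$, then Algorithm 1 satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_\gamma(x^k)\|^2\le\frac{M_1}K(F(x^0)-F^*)+\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\big[M_2(\varepsilon_i^k)^2+M_3(\varepsilon_i^{k+1})^2\big]+\frac{M_4}K\nu^2.\tag{13}$$

*Proof.* Isolating the root in Equation 12, squaring, and dividing by $1+2\lambda\beta_4$ gives $A>0$. Moreover,

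$$\lambda A+4\lambda^2\beta_4(1+t^2)=(1+t)^2\mu.$$

Hence $\mu>0$, so Theorem 1 applies, and both $\lambda A$ and $4\lambda^2\beta_4$ are at most $(1+t)^2\mu$. These two bounds give $M_1\ge B/\gamma$ and $\delta_1\ge8/(\gamma\mu)$, respectively. Therefore $M_2\ge16B/(\mu\gamma^2)$ and $M_4/K\ge4\varepsilon_1B/\gamma^2$. Since $\sigma_k^2\le\frac1n\sum_i(\varepsilon_i^k)^2$ and $M_3>0$, Equation 8 implies Equation 13. ∎

The proof does not use the $M_3$ term, the second summand of $M_4$, or the separate upper bound that Xue and Wang impose on $\lambda$.

**Corollary 2.** In the setting of Theorem 1, let $\varepsilon>0$, $\sum_k\sigma_k^2\le M$, and $\nu^2\le\gamma^2\varepsilon^2/(8B)$. An iterate $\tilde x$ drawn uniformly from $x^0,\dots,x^{K-1}$ satisfies $\mathbb E\|\mathcal G_\gamma(\tilde x)\|\le\varepsilon$ once

$$K\ge\frac{2B}{\gamma^2\varepsilon^2}\Big[\gamma(F(x^0)-F^*)+\frac{16M}\mu\Big].$$

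*Proof.* The right side of Equation 8 is at most $\varepsilon^2$. Apply Jensen's inequality. ∎

## 5 Counterexamples

Both examples have $d=1$, $L=1$, $x^0=0$, and exact local solves. In both, $\nabla f_i(0)=0$, so we may take $\varepsilon_i^k=0$ for every $k$, including $k=0$. Fix any $\gamma,\lambda,\beta_1,\beta_2,\beta_4$ allowed by the published theorem.

**Example 1.** (The constant $\varepsilon_1$ cannot be arbitrarily small). Let $f_i(x)=x^2/2$ and $g=0$, so that $\mathcal G_\gamma(x)=x$. Use full participation, and let $C$ round to the nearest odd integer, with ties rounded up. Then $\nu=1$.

All clients send the same message, so $x^k$ is an odd integer for $k\ge1$. For $K\ge2$, the left side of Equation 13 is thus at least $1/2$. The right side equals $4\varepsilon_1M_1/\gamma+4/(n\gamma^2)$, where $M_1$ depends on neither $n$ nor $\varepsilon_1$. It is below $1/2$ when $n$ is large and $\varepsilon_1$ is small.

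If we start instead from $x^0=1$, every iterate has $|\mathcal G_\gamma(x^k)|\ge1$. An $O(1/\varepsilon^2)$ complexity bound therefore needs a condition on $\nu$, as in Corollary 2. This agrees with Equation 13, where $M_4$ is proportional to $K$ and the last term does not decay.

**Example 2.** (Inactive clients cannot be left out of the average). Take two clients with $f_1(x)=x^2/2$ and $f_2(x)=-x^2/2$, and let $g(x)=(x-1)^2/2$. Then $\mathcal G_\gamma(x)=(x-1)/(1+\gamma)$. Let $C$ be the identity, and sample one client $i_k$ uniformly in each round. Summing over $S_k$ only changes Step 3 to

$$x^{k+1}=\frac{\alpha x_{i_k}^{k+1}+\gamma}{1+\gamma},\tag{14}$$

where $\alpha=1$ if the sum is divided by the sample size, and $\alpha=1/2$ if it is divided by the number of clients.

Suppose that Equation 13 held for all $K$. The identity has every error level $\nu>0$, so letting $\nu\to0$ gives $\sum_k\mathbb E|x^k-1|^2<\infty$. Hence $x^k\to1$ almost surely. Each client is almost surely sampled infinitely often, and when sampled it performs

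$$z_i^{k+1}=z_i^k+\frac\lambda{1\pm\gamma}(x^k-z_i^k),\qquad0<\frac\lambda{1\pm\gamma}<2,$$

with the upper sign for $i=1$. Thus $z_i^k\to1$ and $x_i^k=(1\mp\gamma)z_i^k\to1\mp\gamma$. By Equation 14, the sequence $x^k$ has two distinct limit points, a contradiction.

## 6 Discussion

Two choices remove most of the earlier computation.

The first is to build the majorant at $w_i^k$ instead of $z_i^k$. Equation 4 then holds exactly, and the local error enters the client step through the single inner product $\langle u-v,m\rangle$. No gradient at an inexact point appears. Lemma 1 thereby replaces Lemma 1 and Equations 15 and 22–26 of Xue and Wang (2026).

The second is to track the minimum of the majorant instead of its value at the server iterate. Consecutive rounds are then linked by the trivial inequality $V_{k+1}\le\Phi_{k+1}(x^k)$, and compression is confined to Lemma 2. This replaces their Equations 14 and 16–21, and the increment $x^{k+1}-x^k$ never occurs.

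The second choice also avoids a gap. The published proof discards the term $-\frac1\gamma\big(\frac12-\frac1{\varepsilon_1}-\frac{\beta_3}2\big)\|x^{k+1}-x^k\|^2$ of its Equation 21, where $\beta_3>0$. The coefficient can be non-positive only if $\varepsilon_1>2$, and it is positive for the value $\beta_3=1$ chosen there. Corollary 1 thus covers every $\varepsilon_1$ for which that step could be justified by changing $\beta_3$. We have not determined the smallest valid $\varepsilon_1$ or the best coefficient of $\nu^2$.

## 7 Conclusion

In EF-Feddr, the active clients lower a majorant of the objective at the current model, and the server approximately minimizes that majorant. One inequality for each step, followed by a telescoping sum, proves the convergence bound throughout the range $\lambda+2\gamma L<2$. With the two necessary corrections to its statement, the theorem of Xue and Wang follows with its original constants.
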